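\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Markov Riff-Shuffle Distribution is Unimodal\\ up to Correlation $0.2874\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The riff-shuffle distribution, which arises from independent draws from two decks of equal size,
is known to be unimodal. We determine how far this extends to draws that form a stationary
two-state Markov chain. Unimodality holds for every deck size and every bias if and only if the
correlation of consecutive draws is at most an explicit algebraic number $0.2874\ldots$.
Beyond this value there are at most two modes, whereas a chain of order two can have a mode at
every second point of the support.
\end{abstract}

\vskip 1cm

Let cards be drawn from two decks $A$ and $B$, of $m\geq1$ cards each, according to a stationary
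Markov chain on $\{A,B\}$. The decks have stationary probabilities $p$ and $q=1-p$, and consecutive
draws have correlation $\rho$. Thus the probabilities of staying with $A$ and of staying with $B$ are
\[
  \alpha=p+\rho q \qquad\text{and}\qquad \beta=q+\rho p,
\]
and we always assume that $0<\alpha,\beta<1$. For $k=0,\dots,m-1$, let $f_k$ be the probability that,
when the first deck runs out, the other one has lost exactly $k$ cards. We call $f=(f_k)$ the Markov
riff-shuffle distribution. In the language of sports, $f_k$ is the probability that a
best-of-$(2m-1)$ series of correlated games ends with game $m+k$.

For $\rho=0$ this is the riff-shuffle distribution of Uppuluri and Blot~\cite{UpBl70}.
Gerhold~\cite{Ge07} proved that it is always unimodal, that it is log-concave if $p=\frac12$, and that
it is not log-concave if $p\neq\frac12$ and $m$ is large. Negative and positive values of $\rho$ model neat
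and clumpy shuffling~\cite{JoMo15}, and waiting times of this type in Markovian trials were studied by
Balasubramanian, Viveros, and Balakrishnan~\cite{BaViBa93}. The closest result on shapes under dependence
that we know is due to Dekking and Kong~\cite{DeKo11}. They show that the distribution of the number of successes in a
\emph{fixed} number of Markovian trials is log-concave once its two end values are removed, so that
its shape is decided by a few values at the ends.

In this note we find the exact limits of Gerhold's results within the Markov family. The main result is
Proposition~\ref{pr:main}: unimodality survives up to $\rho=0.2874\ldots$ and no further. It first breaks
down for $m=5$ and a biased chain. For fair chains the limit is $\frac13$, and for large decks it is $\frac12$.

A positive sequence $(a_k)$ is log-concave if the ratios $a_{k+1}/a_k$ do not increase, and unimodal if it
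is non-decreasing up to some index and non-increasing from there on. Both properties are trivial for $m\leq2$.
By symmetry we may therefore suppose in the proofs that $n:=m-1\geq2$ and $p\geq q$. We have
$\alpha+\beta=1+\rho$ and $\alpha-\beta=(1-\rho)(p-q)$, and we put
\[
  \lambda=\frac{1-\rho}{1+\rho},\qquad t=\frac{\alpha}{\beta}\geq1,\qquad
  z=\frac{(1-\alpha)(1-\beta)}{\alpha\beta},\qquad c=1-z=\frac{\rho}{\alpha\beta}.
\]
These quantities are linked by
\begin{equation}\label{eq:link}
  1-\lambda^2=\frac{4\rho}{(1+\rho)^2}=(1-z)\,\frac{4t}{(1+t)^2}.
\end{equation}

Let the chain run forever. Denote by $u_k$ the probability that exactly $k$ letters $B$ precede the
$m$th letter $A$, and define $v_k$ likewise with $A$ and $B$ exchanged. Then $f_k=u_k+v_k$ for $k\leq n$.
The number of $B$'s before the first $A$ has generating function $p(1-\rho y)/(1-\beta y)$, the number between
two successive $A$'s has generating function $(\alpha-\rho y)/(1-\beta y)$, and all these numbers are
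independent. Hence
\[
  \sum_{k\geq0}u_ky^k=p\alpha^n(1-\rho y)M(\beta y),\qquad\text{where}\quad
  M(y)=\sum_{k\geq0}M_ky^k:=\frac{(1-cy)^n}{(1-y)^{n+1}}.
\]
Since $(1-cy)/(1-y)=1+zy/(1-y)$, we obtain, with $M_{-1}=0$,
\begin{equation}\label{eq:u}
  u_k=p\alpha^n\beta^k\Bigl(M_k-\frac{\rho}{\beta}M_{k-1}\Bigr),\qquad
  M_k=\sum_{r\geq0}\binom nr\binom kr z^r .
\end{equation}
Exchanging $(p,\alpha)$ with $(q,\beta)$ gives $v_k$ and leaves $M_k$ unchanged.

We will use a theorem of Walkup~\cite{Wa76}: if $(a_r)_{r\geq0}$ and $(b_r)_{r\geq0}$ are non-negative
log-concave sequences without internal zeros, then so is $\bigl(\sum_r\binom kr a_rb_{k-r}\bigr)_{k\geq0}$.
Let $P(w)=\sum e_rw^r$ be a non-empty product of factors $1+aw$ with $a>0$. Then $(e_r)$ is log-concave
by Newton's inequalities. The coefficients of $P(y/(1-y))$ are
\begin{equation}\label{eq:L}
  L_0=1,\qquad L_k=\sum_{r\geq1}\binom{k-1}{r-1}e_r\quad(k\geq1),
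\end{equation}
so Walkup's theorem shows that the positive sequence $L_1,L_2,\dots$ is log-concave.

\begin{proposition}\label{pr:lc}
  Let $\rho_0=0.2147\ldots$ be the real root of $\rho^3-5\rho^2+15\rho-3$. For $p=\frac12$, the sequence
  $f$ is log-concave for all $m$ if and only if $\rho\leq\rho_0$. If $p\neq\frac12$ and $\rho$ are
  fixed, then $f$ is log-concave for only finitely many $m$.
\end{proposition}
\begin{proof}
  For $p=\frac12$ we have $\alpha=\beta$, $z=\lambda^2$, and $\rho/\alpha=1-\lambda$. It follows that
  $f_k=\alpha^{n+k}L_k$, where $L_k$ belongs to $P(w)=(1+\lambda w)(1+\lambda^2w)^n$. So $f$ is
  log-concave if and only if $L_1^2\geq L_2$. Now $L_1^2-L_2=e_1^2-e_1-e_2=\lambda D_n$, with
  \[
    D_n=\binom{n+1}{2}\lambda^3+n\lambda^2-(n-1)\lambda-1.
  \]
  Since $(1+\rho)^3D_2=3-15\rho+5\rho^2-\rho^3$ decreases in $\rho$, we have $D_2\geq0$ exactly
  for $\rho\leq\rho_0$. In that case $\lambda>\frac12$, and so
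  $D_{n+1}-D_n=\lambda((n+1)\lambda^2+\lambda-1)>0$ for all $n\geq2$. This proves the first claim.

  Next, fix $j\geq0$, put $k=n-j$, and let $n\to\infty$. Consecutive terms of the sum for $M_k$
  in~\eqref{eq:u} have the ratio $z(n-r)(k-r)/(r+1)^2$, which decreases in $r$ and tends to
  $z(1-\xi)^2/\xi^2$ if $r/n\to\xi\in(0,1)$. The terms with $r/n$ outside a fixed neighbourhood of
  $\sqrt z/(1+\sqrt z)$ thus form an exponentially small part of the sum. Passing from $M_k$ to $M_{k-1}$
  multiplies the $r$th term by $1-r/k$. Therefore $M_{k-1}/M_k\to\theta:=1/(1+\sqrt z)$, and
  \[
    \frac{f_{n-j}}{(\alpha\beta)^nM_n}\longrightarrow
    p\Bigl(1-\frac{\rho\theta}{\beta}\Bigr)\Bigl(\frac{\theta}{\beta}\Bigr)^{j}
    +q\Bigl(1-\frac{\rho\theta}{\alpha}\Bigr)\Bigl(\frac{\theta}{\alpha}\Bigr)^{j}.
  \]
  Both summands are positive, because $\rho<\min(\alpha,\beta)$ and $0<\theta<1$. For $p\neq\frac12$ they
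  are geometric sequences in $j$ with different ratios, so their sum is strictly log-convex. Hence
  $f_{n-j}^2<f_{n-j-1}f_{n-j+1}$ for each fixed $j\geq1$ and all large $n$.
\end{proof}

In contrast to the situation of~\cite{DeKo11}, then, removing end values does not restore log-concavity.
Nevertheless, the shape of $f$ is again decided at the boundary. As in~\cite{Ge07}, we read off the sign of
$f_{k+1}-f_k$ from a difference of two ratios, one of which is controlled by concavity.

\begin{proposition}\label{pr:shape}
  For all $m\geq3$, $p$, and $\rho$, the sequence $f_1,\dots,f_{m-1}$ is unimodal. The whole sequence $f$
  fails to be unimodal if and only if $f_0>f_1<f_2$. In particular, there are at most two modes
  (a tie between neighbours counting as one), and if there are two, one of them is $k=0$.
\end{proposition}
\begin{proof}
  Put $X_k=M_{k+1}-M_k$ and $Y_k=M_k-cM_{k-1}$. The numbers $Y_k$ are the coefficients~\eqref{eq:L}
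  for $P(w)=(1+zw)^m$. So they are positive, and $Y_{k+1}/Y_k$ is non-increasing for $k\geq1$.
  From~\eqref{eq:u}, together with $1+\rho=\alpha+\beta$ and $\rho/\beta=\alpha c$, we get
  \[
    u_{k+1}-u_k=p\alpha^n\beta^k(\beta X_k-\alpha Y_k).
  \]
  Let $0\leq k<n$ and $j=n-k$, and define
  \[
    h_j=p\alpha^j+q\beta^j,\qquad R_j=\frac{h_{j+1}}{\alpha\beta\, h_{j-1}}.
  \]
  Adding the corresponding formula for $v_{k+1}-v_k$ yields
  \begin{equation}\label{eq:diff}
    f_{k+1}-f_k=(\alpha\beta)^{k+1}h_{j-1}\,(X_k-R_jY_k).
  \end{equation}
  We eliminate $X_k$ by means of the identity $mX_k=kY_k+jY_{k+1}$. For $k=0$, both sides equal $mnz$. For
  $k\geq1$, the coefficient of $z^r$ on the right is
  \[
    \binom mr\binom{k}{r-1}\bigl((k-r+1)+(n-k)\bigr)=m\binom nr\binom{k}{r-1},
  \]
  which is also the coefficient on the left. Consequently, $f_{k+1}-f_k$ has the sign of
  \[
    g(k):=\frac{m(X_k-R_jY_k)}{jY_k}=\frac{Y_{k+1}}{Y_k}-1-\frac1j-m\,\frac{R_j-1}{j}.
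  \]

  To handle the last term, write $t=e^{2\varepsilon}$ and $p/q=e^{2\eta}$, where $\varepsilon,\eta\geq0$. Then
  \begin{equation}\label{eq:R}
    R_j=t-\frac{t-1/t}{1+(p/q)t^{j-1}}=1+S_j\sinh2\varepsilon,
  \end{equation}
  where $S_j=\tanh\varepsilon+\tanh((j-1)\varepsilon+\eta)$ for $j\geq1$. Set $S_0=0$. As $\tanh$ is concave on
  $[0,\infty)$ and vanishes at zero,
  \[
    S_1-S_0\geq\tanh\varepsilon\geq S_2-S_1\geq S_3-S_2\geq\cdots.
  \]
  The averages $S_j/j$ of these increments do not increase, and so
  \begin{equation}\label{eq:mono}
    0\leq\frac{R_{j+1}-1}{j+1}\leq\frac{R_j-1}{j},\qquad j\geq1.
  \end{equation}
  Since $j$ decreases as $k$ grows, $g(k)$ is strictly decreasing for $1\leq k<n$. Thus
  $f_1,\dots,f_n$ is unimodal, and only its maximum can be shared by two neighbours. If $f_0\leq f_1$, then $f$ is
  unimodal as well. If $f_0>f_1\geq f_2$, then $g(1)\leq0$, and $f$ is non-increasing.
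  The only case left is $f_0>f_1<f_2$.
\end{proof}

Two modes do occur. For $m=5$, $p=\frac12$, and $\rho=\frac25$, we have
\[
  f=(0.2401,\ 0.19551,\ 0.197715,\ 0.1901865,\ 0.1764885).
\]
To describe how little correlation suffices for this, we need the polynomial
\begin{multline*}
  N(\lambda)=108\lambda^8+954\lambda^7+2646\lambda^6+4149\lambda^5+3663\lambda^4\\
  +2400\lambda^3-756\lambda^2-1203\lambda-161.
\end{multline*}
By Descartes' rule of signs it has a single positive root, $\lambda_*=0.5534\ldots$. We define
\[
  \rho_*=\frac{1-\lambda_*}{1+\lambda_*}=0.2874\ldots.
\]

\begin{proposition}\label{pr:main}
  The Markov riff-shuffle distribution with correlation $\rho$ is unimodal for all $m$ and $p$ if and only if
  $\rho\leq\rho_*$. For $\rho_*<\rho\leq\frac13$ there is a counterexample with $m=5$, and for $m\leq4$ there
  is none, whatever the value of $\rho$. For $p=\frac12$, the distribution is unimodal for all $m$ if and only if
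  $\rho\leq\frac13$.
\end{proposition}
\begin{proof}
  We have $X_0=nz$, $Y_0=1$, $X_1=nz+\binom n2z^2$, and $Y_1=(n+1)z$. By Proposition~\ref{pr:shape}
  and~\eqref{eq:diff}, unimodality fails if and only if
  \begin{equation}\label{eq:crit}
    nz<R_n\qquad\text{and}\qquad R_{n-1}<\frac{n+\binom n2z}{n+1}.
  \end{equation}
  For $p=\frac12$, where $R_j=1$ and $z=\lambda^2$, this says that
  \[
    \frac{2}{n(n-1)}<\lambda^2<\frac1n.
  \]
  These intervals are empty for $n\leq3$. From $n=4$ on, each overlaps the next, so their union is
  $(0,\frac14)$. Since $\lambda<\frac12$ means $\rho>\frac13$, the last assertion follows, and we have counterexamples
  for all $\rho>\frac13$.

  Now suppose that~\eqref{eq:crit} holds for some $p\geq\frac12$. We bound $z$ and $t$ from above, which
  by~\eqref{eq:link} will bound $\rho$ from below. By~\eqref{eq:mono},
  \[
    \frac{nz-1}{n}<\frac{R_n-1}{n}\leq\frac{R_{n-1}-1}{n-1}<\frac{\binom n2z-1}{n^2-1},
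  \]
  and the two middle terms are non-negative. Solving for $z$, we find
  \begin{equation}\label{eq:z}
    \frac{2}{n(n-1)}<z<\frac{2(n^2-n-1)}{n(n-1)(n+2)}<\frac{2}{n+2}.
  \end{equation}
  This forces $n^2-n-1>n+2$, that is, $n\geq4$. So there is no counterexample with $m\leq4$.

  Moreover, $z<1$ gives $\rho>0$, whence $p/q=(\alpha-\rho)/(\beta-\rho)\geq t$. With $s=t-1$, we have
  $t-1/t\leq2s$ and
  \[
    1+t^j\geq2+js+\binom j2s^2\geq\bigl(j+2\sqrt{j(j-1)}\bigr)s\geq(3j-2)s.
  \]
  Thus~\eqref{eq:R} yields $R_j\geq t-2/(3j-2)$. On the other hand, inserting the sharper upper bound
  from~\eqref{eq:z} into~\eqref{eq:crit} gives $R_{n-1}<(2n-1)/(n+2)$. Therefore
  \begin{equation}\label{eq:t}
    t<\frac{2n-1}{n+2}+\frac{2}{3n-5}<2.
  \end{equation}
  From~\eqref{eq:z}, \eqref{eq:t}, and~\eqref{eq:link} we obtain the following bounds.
  \[
    \begin{array}{r|cccc}
      & n=4 & n=5 & n=6,7 & n\geq8\\ \hline
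      z< & 11/36 & 19/70 & 1/4 & 1/5\\
      t< & 3/2 & 52/35 & 5/3 & 2\\
      1-\lambda^2> & 2/3 & 5304/7569 & 45/64 & 32/45
    \end{array}
  \]
  The last three entries of the bottom row exceed $0.7$. So a counterexample with $n\geq5$ has
  $\lambda<0.55<\lambda_*$, that is, $\rho>\rho_*$. One with $n=4$ has $\lambda<\frac35$.
  It remains to prove that, for $n=4$ and $\frac12\leq\lambda\leq\frac35$, some $p$
  satisfies~\eqref{eq:crit} if and only if $\lambda<\lambda_*$.

  Let $x=\lambda^2(p-q)^2$, which runs through $[0,\lambda^2)$ as $p$ runs through $[\frac12,1)$. With
  $\sigma=(1+\rho)/2$, we have $\alpha,\beta=\sigma(1\pm\sqrt x)$ and $p,q=\frac12(1\pm\sqrt x/\lambda)$. Hence
  \[
    z=\frac{\lambda^2-x}{1-x},\qquad R_j=\frac{H_{j+1}}{(1-x)H_{j-1}},
  \]
  where the numbers $H_j=\lambda h_j/\sigma^j$ are given by
  \begin{align*}
    H_2&=\lambda+(\lambda+2)x, & H_4&=\lambda+(6\lambda+4)x+(\lambda+4)x^2,\\
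    H_3&=\lambda+(3\lambda+3)x+x^2, & H_5&=\lambda+(10\lambda+5)x+(5\lambda+10)x^2+x^3.
  \end{align*}
  The two conditions~\eqref{eq:crit} turn into $\Psi(x)>0$ and $\Phi(x)<0$, where
  \begin{align*}
    \Psi(x)&:=H_5-4(\lambda^2-x)H_3\\
      &\phantom{:}=5x^3+(22+17\lambda-4\lambda^2)x^2+(5+14\lambda-12\lambda^2-12\lambda^3)x+\lambda-4\lambda^3,\\
    \Phi(x)&:=5H_4-(4+6\lambda^2-10x)H_2\\
      &\phantom{:}=(40+15\lambda)x^2+(12+36\lambda-12\lambda^2-6\lambda^3)x+\lambda-6\lambda^3.
  \end{align*}
  For $\frac12\leq\lambda\leq\frac35$, the constant terms of both polynomials are non-positive and all other
  coefficients are positive. So they increase on $[0,\infty)$ and have unique roots $x_\Psi,x_\Phi$ there, which
  depend continuously on $\lambda$. Also $\Phi(\frac14)>0$, so that $x_\Phi<\frac14\leq\lambda^2$. A counterexample
  therefore exists if and only if $x_\Psi<x_\Phi$.

  At $\lambda=\frac12$ we have $x_\Psi=0<x_\Phi$. At $\lambda=\frac35$ we have $\Psi(0.03)<0<\Phi(0.03)$, and so
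  $x_\Psi>x_\Phi$. Finally, expanding the $5\times5$ Sylvester determinant gives the resultant
  \[
    \operatorname{Res}_x(\Phi,\Psi)=-80\,\lambda(1+\lambda)^3N(\lambda).
  \]
  The two roots can thus coincide only at $\lambda=\lambda_*$, and by continuity they do. We conclude that
  $x_\Psi<x_\Phi$ precisely for $\frac12\leq\lambda<\lambda_*$.
\end{proof}

The proof shows that for $\rho_*<\rho\leq0.29$ the best-of-nine series, $m=5$, is the only one whose length can have
two modes. If finitely many deck sizes may be disregarded, considerably more correlation is allowed.
The limit $\frac12$ in the next result is suggested by the P\'olya--Aeppli distribution, which
approximates $f$ when $\rho>0$ and $q$ is of order $1/m$, and whose possible bimodality was noted by Anscombe~\cite{An50}.

\begin{proposition}\label{pr:large}
  Fix $\rho$. If $\rho<\frac12$, then there is an $m_0$ such that $f$ is unimodal for all $m\geq m_0$ and all $p$.
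  If $\rho\geq\frac12$, then for every sufficiently large $m$ there is a $p$ for which $f$ is not unimodal.
\end{proposition}
\begin{proof}
  If $f$ is not unimodal, then \eqref{eq:link}, \eqref{eq:z}, and~\eqref{eq:t} give
  \[
    \frac{4\rho}{(1+\rho)^2}>\frac89\cdot\frac{n}{n+2}.
  \]
  For $\rho<\frac12$ the left side is less than $\frac89$, so $n$ is bounded.

  Let $\rho\geq\frac12$. As $p$ goes from $\frac12$ to $1$, the ratio $t$ increases from $1$ to $1/\rho$, and
  \[
    z=\frac{(1-\rho t)(t-\rho)}{(1+\rho)^2\,t}
  \]
  goes from $\lambda^2$ to $0$. For large $n$ we can therefore choose $p$ such that $nz=t-1/n$. Then $z\to0$ and
  $t\to1/\rho>1$ as $n\to\infty$. By~\eqref{eq:R}, the difference $t-R_n$ is exponentially small, so the first condition
  in~\eqref{eq:crit} eventually holds. Because $R_{n-1}\leq t$, the second one holds as soon as
  $(n+3)(2-t)\geq7$. For $\rho>\frac12$, this product tends to infinity. For $\rho=\frac12$, we have
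  $n(2-t)=9t\,nz/(2t-1)\to12$.
\end{proof}

Our last example shows that the bound of two modes is particular to chains of order one. With one more step of
memory, and $f$ defined as before, the number of modes can be the largest that a sequence of length $m$ permits.

\begin{proposition}\label{pr:two}
  There is a stationary Markov chain of order two on $\{A,B\}$, in which any two consecutive draws are
  independent and fair, such that
  \[
    f_0>f_1<f_2>f_3<\dots>f_{m-2}<f_{m-1}
  \]
  for all sufficiently large odd $m$.
\end{proposition}
\begin{proof}
  After $AB$ draw $B$, after $BB$ draw $A$, and after $AA$ or $BA$ toss a fair coin. The uniform distribution on the
  four pairs is stationary, and we start from it. Let $m=2l+1$. The first $A$ is preceded by $0$, $1$, or $2$ letters $B$, with
  probabilities $\frac12,\frac14,\frac14$, and successive $A$'s are separated by $0$ or $2$ letters $B$, with equal
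  probabilities. Hence
  \[
    u_{2i}=2^{-2l-2}\left(2\binom{2l}{i}+\binom{2l}{i-1}\right),\qquad u_{2i+1}=2^{-2l-2}\binom{2l}{i}.
  \]
  The runs of $A$'s have independent lengths with generating function $G=y/(2-y)$. The $m$th $B$ is preceded by $l+1$
  of them if the first letter is $A$, and by $l$ otherwise. So $\sum v_ky^k=G^l(1+G)/2$, and
  \[
    v_k=2^{-k-1}\binom kl .
  \]
  This is non-decreasing for $k\leq2l$. As $u_{2i+2}>u_{2i+1}$, we get $f_{2i+2}>f_{2i+1}$ for $0\leq i<l$.

  For the descents, put $j=l-i\geq1$ and $b_s(r)=2^{-2s-1}\binom{2s+1}{s+r}$. Then
  \[
    u_{2i}-u_{2i+1}=\tfrac12\,b_l(j+1),\qquad v_{2i+1}-v_{2i}=\frac{2j-1}{2i+1}\cdot\tfrac12\,b_i(j).
  \]
  We must show that the second difference is smaller than the first. It vanishes unless $2i+1\geq l$, which we now
  assume. From $b_s(r+1)/b_s(r)=(s+1-r)/(s+1+r)$ we obtain
  \[
    \frac{b_i(j)}{b_l(j+1)}=\frac{b_i(1)}{b_l(1)}\cdot\frac{l+1+j}{l+1-j}\cdot
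    \prod_{r=1}^{j-1}\left(1-\frac{2rj}{(i+1+r)(l+1-r)}\right).
  \]
  The first factor is bounded, by Stirling's formula. The second is at most $3$, since $j\leq(l+1)/2$.
  The $r$th factor of the product lies between $0$ and $\exp(-2rj/l^2)$. Thus, uniformly in $i$,
  \[
    \frac{v_{2i+1}-v_{2i}}{u_{2i}-u_{2i+1}}=O\Bigl(\frac jl\,e^{-j^2(j-1)/l^2}\Bigr)=O(l^{-1/3}).
  \]
  For large $l$ this is less than one, and so $f_{2i}>f_{2i+1}$ for all $0\leq i<l$.
\end{proof}

\begin{thebibliography}{1}

\bibitem{An50}
{\sc F.~J. Anscombe}, {\em Sampling theory of the negative binomial and logarithmic series
  distributions}, Biometrika, 37 (1950), pp.~358--382.

\bibitem{BaViBa93}
{\sc K.~Balasubramanian, R.~Viveros, and N.~Balakrishnan}, {\em Sooner and later waiting time problems
  for {M}arkovian {B}ernoulli trials}, Statist. Probab. Lett., 18 (1993), pp.~153--161.

\bibitem{DeKo11}
{\sc M.~Dekking and D.~Kong}, {\em Multimodality of the {M}arkov binomial distribution},
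  J. Appl. Probab., 48 (2011), pp.~938--953.

\bibitem{Ge07}
{\sc S.~Gerhold}, {\em The riff-shuffle distribution is unimodal}, arXiv:math/0702639, 2007.

\bibitem{JoMo15}
{\sc J.~Jonasson and B.~Morris}, {\em Rapid mixing of dealer shuffles and clumpy shuffles},
  Electron. Commun. Probab., 20 (2015).

\bibitem{UpBl70}
{\sc V.~R.~R. Uppuluri and W.~J. Blot}, {\em A probability distribution arising in a riff-shuffle},
  in Random Counts in Scientific Work, vol.~1, Pennsylvania State University Press,
  University Park, 1970, pp.~23--46.

\bibitem{Wa76}
{\sc D.~W. Walkup}, {\em P\'olya sequences, binomial convolution and the union of random sets},
  J. Appl. Probab., 13 (1976), pp.~76--85.

\end{thebibliography}

\end{document}
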